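\documentclass[letterpaper,12pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\jj}{\mathbf{j}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\conj}[1]{\overline{#1}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Newton--Raphson in radial AC power networks: Global convergence, iteration counts and certificates of insolvability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Newton--Raphson method has been the standard AC power flow solver for sixty years. Its classical guarantees are local, so a failed run does not reveal whether a solution exists. We prove that the textbook method decides solvability on balanced radial networks with constant-power loads, arbitrary $R/X$ ratios and no reverse flow. In polar coordinates, from a flat start and without damping, it converges whenever a solution exists, up to and including the point of voltage collapse. The voltage magnitudes decrease monotonically to the high-voltage solution. If there is no solution, an explicit test on the iterates certifies this after finitely many steps. With loading margin $\mu$, accuracy $\varepsilon$ is reached in $O(\log(2/\mu)+\log\log(1/\varepsilon))$ iterations. The constant is independent of the size, topology, impedances and loads of the network, and the order is optimal. For networks with a uniform $R/X$ ratio, we also prove that the method in rectangular coordinates decides solvability for arbitrary loads and generation.
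\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} steady state of an AC grid is computed by solving the power flow equations. Since the work of Tinney and Hart \cite{TH}, the usual solver has been the Newton--Raphson method, often started from the flat voltage profile. It remains the default in widely used software \cite{MP}.

The theory of the method has lagged far behind its use. The Newton--Kantorovich theorem \cite{OR} applies only when the initial mismatch is small enough, and farther from a solution the basins of attraction can be fractal \cite{TN}. The flat start fails on some solvable transmission cases \cite{CD}. Heavily loaded radial feeders with large $R/X$ ratios are also regarded as difficult \cite{DD}.

Dvijotham, Mallada and Simpson-Porco \cite{DMS} stress the practical cost: an operator cannot tell a failure of the solver from a failure of the grid. Their remedy is to change the solver. For radial networks with a uniform $R/X$ ratio, they show that a fixed-point iteration, a convex relaxation and an energy minimization each find the high-voltage solution exactly when a solution exists. Other convergence results treat decoupled methods \cite{Wu,Chiang} or fixed-point iterations \cite{BZ,WBLP,SP}, under conditions that are in general only sufficient.

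We ask whether the standard solver has the same property. It comes in two forms:
\begin{enumerate}
\item[(i)] the polar method, which updates voltage magnitudes and angles;
\item[(ii)] the rectangular method, which updates real and imaginary parts.
\end{enumerate}
Both are applied to the power mismatches, with full steps, from the flat start. Under the assumptions below, every run ends in one of two ways:
\begin{enumerate}
\item[1)] it converges to the high-voltage solution, or
\item[2)] it violates an explicit test after finitely many steps, and no solution exists.
\end{enumerate}
We are not aware of an earlier theorem of this kind for either method on a general class of AC networks.

\subsection{Assumptions and contributions}

As in \cite{DMS}, the network is balanced and radial, lines are series impedances, all buses other than the substation are PQ buses, and solutions have nonzero voltages. Arithmetic is exact. Each result needs \emph{one} of two further assumptions:\\
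(F) \emph{Forward flow:} the total demand $P_k+\jj Q_k$ downstream of each line $k$ satisfies $R_mP_k+X_mQ_k\ge0$ for $m=k$ and for every line $m$ downstream of $k$. This holds for all $R/X$ ratios if $P_k,Q_k\ge0$, and in particular if every bus consumes active and reactive power.\\
(H) \emph{Homogeneous lines:} all lines have the same $R/X$ ratio, and loads and generation are arbitrary. This is the setting of \cite{DMS}.

Our contributions are the following.\\
(i) \emph{Global convergence:} under (F), the polar method succeeds if and only if a solution exists (Theorem~\ref{thm:polar}).\\
(ii) \emph{Iteration count:} under (F), the number of iterations has a bound that depends only on the loading margin and the accuracy. Up to a constant factor, a single line is the worst case (Theorem~\ref{thm:rate}).\\
(iii) \emph{Arbitrary injections:} under (H), the rectangular method succeeds if and only if a solution exists. The polar method converges in a wide operating range (Theorem~\ref{thm:rect}), but can break down outside it.

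Several ingredients are known. The branch variables are those of \cite{BW,Jabr}. The monotone fixed-point argument for a high-voltage solution, and the Z-matrix structure under (H), follow \cite{DMS}. Monotone Newton iterations and their relation to policy iteration are classical \cite{OR,Kleinman,PB}. Measuring the error against a vector that the limiting Jacobian does not expand is an idea from \cite{EKL}.

These tools suit Newton's method in the branch variables. That is a different algorithm from the standard one, because Newton's method is not invariant under nonlinear changes of coordinates. We show that the standard iteration acts on the branch variables as a policy iteration with an inexact improvement step. The main work is to control this inexactness far from the solution.

Section~\ref{sec:model} sets up the equations and Section~\ref{sec:methods} describes the two methods. Section~\ref{sec:main} contains the theorems, and Section~\ref{sec:end} lists open questions. Supporting lemmas are in the appendix.

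\section{AC power flow equations}\label{sec:model}

We use the following notation.\\
$\jj$: $\sqrt{-1}$; \ $[n]$: $\{1,\dots,n\}$; \ $\ip{a}{b}$: $\re(\conj{a}b)$ for $a,b\in\C$.\\
Inequalities and minima of vectors and matrices are entrywise.\\
Quadrant: a rotation of the closed first quadrant of $\C$. If $a,b$ lie in one quadrant, then $\ip ab\ge0$ and $|a|\le|a+b|$.\\
Z-matrix: a square matrix whose off-diagonal entries are at most $0$.\\
M-matrix: a Z-matrix $A$ with $Ax>0$ for some $x>0$. Equivalently, $A$ is an invertible Z-matrix with $A^{-1}\ge0$ \cite{Pl}.

The network is a tree on the buses $0,\dots,n$, rooted at the substation $0$, where $V_0=1$. Line $k\in[n]$ joins bus $k$ to its parent $\pi(k)$. \emph{Whenever a line $k$ is under discussion, $i$ denotes $\pi(k)$.} The line has impedance $z_k=R_k+\jj X_k\neq0$ with $R_k,X_k\ge0$. We write $m\succeq k$ if $m$ lies in the subtree rooted at $k$, and $m\succ k$ if also $m\ne k$. Bus $k$ consumes the net power $s_k\in\C$, and $D_k=\sum_{m\succeq k}s_m$. Assumption (F) reads
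\[
\ip{z_m}{D_k}\ge0\qquad\text{whenever } m\succeq k .
\]

Put $v_k=|V_k|^2$ and $W_k=V_k\conj{V_i}$. The power balance at bus $k\in[n]$ is
\begin{equation}\label{eq:pf}
F_k(V):=\frac{W_k-v_k}{\conj{z_k}}+\sum_{m:\,\pi(m)=k}\frac{\conj{W_m}-v_k}{\conj{z_m}}=s_k .
\end{equation}
A \emph{solution} is a vector $V\in\C^n$ with nonzero entries that satisfies \eqref{eq:pf}. It is the \emph{high-voltage solution} if, at every bus, its magnitude is at least that of every other solution.

Regard $(v,W)\in\R^n\times\C^n$ as free variables, with $v_0=1$. Then \eqref{eq:pf} is linear. Define the sending-end power $S_k$ and the squared current $\ell_k$ by
\[
z_k\conj{S_k}=v_i-W_k,\qquad |z_k|^2\ell_k=v_i+v_k-2\re W_k .
\]
Then $F_k=S_k-z_k\ell_k-\sum_{\pi(m)=k}S_m$. Hence the pairs $(v,W)$ satisfying \eqref{eq:pf} are parametrized one-to-one by $\ell\in\R^n$, through
\begin{subequations}\label{eq:df}
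\begin{align}
S_k(\ell)&=D_k+\sum\nolimits_{m\succeq k}z_m\ell_m,\label{eq:S}\\
v_i(\ell)-v_k(\ell)&=2\ip{z_k}{D_k}+|z_k|^2\ell_k+2\sum\nolimits_{m\succ k}\ip{z_k}{z_m}\ell_m .\label{eq:v}
\end{align}
\end{subequations}
The system \eqref{eq:v} is triangular in $\ell$, so $\ell\mapsto v(\ell)$ is an affine bijection of $\R^n$.

For $y\in\C^n$ define
\[
T_k(y,\ell)=2\ip{y_k}{S_k(\ell)}-|y_k|^2v_i(\ell).
\]
This is affine in $\ell$. We denote the matrix of its linear part by $M(y)$; row $k$ depends only on $y_k$. When $v(\ell)>0$, put $Y_k(\ell)=S_k(\ell)/v_i(\ell)$ and $T_k(\ell)=|S_k(\ell)|^2/v_i(\ell)$. Completing the square gives
\begin{equation}\label{eq:square}
T_k(y,\ell)=T_k(\ell)-v_i(\ell)\,|y_k-Y_k(\ell)|^2 .
\end{equation}

A voltage vector with nonzero entries is determined by its ratios $r_k$, or equivalently by the numbers $y_k$, where
\[
r_k=V_k/V_i=1-z_k\conj{y_k}.
\]
We always pair $r$ and $y$ in this way. Substituting $W_k=v_i-z_k\conj{S_k}$ and $v_k=v_i-2\ip{z_k}{S_k}+|z_k|^2\ell_k$ shows that, for all $y$ and $\ell$,
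\begin{equation}\label{eq:Phi}
\Phi_k(r,\ell):=v_k(\ell)+|r_k|^2v_i(\ell)-2\ip{r_k}{W_k(\ell)}=|z_k|^2\bigl(\ell_k-T_k(y,\ell)\bigr).
\end{equation}
At a solution, $y=Y(\ell)$ and
\begin{equation}\label{eq:fp}
\ell=T(\ell),\qquad v(\ell)>0 .
\end{equation}
Conversely, assume \eqref{eq:fp} and take $y=Y(\ell)$. Then $r_k=W_k/v_i$, and \eqref{eq:Phi} gives $v_k=|r_k|^2v_i$, so the voltages with ratios $r$ solve \eqref{eq:pf}. Solutions thus correspond one-to-one to the vectors satisfying \eqref{eq:fp}. In particular, a solution is determined by its magnitudes.

\section{Solving the power flow equations by Newton--Raphson}\label{sec:methods}

\subsection{The Newton step}

Both methods start from $V^0=(1,\dots,1)$. At an iterate $V^t$ with nonzero entries they solve the real-linear system
\begin{equation}\label{eq:newton}
F(V^t)+F'(V^t)\bigl[(V^t_k\eta_k)_{k\in[n]}\bigr]=s
\end{equation}
for $\eta\in\C^n$, with $\eta_0=0$. Writing $\eta_k=\Delta|V_k|/|V_k^t|+\jj\Delta\theta_k$ gives the usual polar Jacobian system. Writing $\eta_k=\Delta V_k/V^t_k$ gives the rectangular one. Let $r^t,y^t$ belong to $V^t$, and put $\lambda_k=1+2\re\eta_k$.

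\begin{lemma}\label{lem:step}
The Jacobian $F'(V^t)$ is nonsingular if and only if $I-M(y^t)$ is. In that case, define $\ell^{t+1}$ by
\begin{equation}\label{eq:eval}
\ell^{t+1}=T(y^t,\ell^{t+1}).
\end{equation}
Then $v^{t+1}:=v(\ell^{t+1})$ satisfies $v_k^{t+1}=\lambda_k|V_k^t|^2$. If $v^{t+1}>0$, put $Y^{t+1}=Y(\ell^{t+1})$. On each line $k$, the number $u=u_1+\jj u_2:=(\eta_k-\eta_i)/\lambda_i$ then satisfies
\begin{equation}\label{eq:u}
r_k^t(1+u)=1-z_k\conj{Y_k^{t+1}},\qquad v_k^{t+1}/v_i^{t+1}=|r_k^t|^2(1+2u_1).
\end{equation}
\end{lemma}

\begin{proof}
The linearizations of $v$ and $W$ at $V^t$ are
\begin{equation}\label{eq:lin}
\hat v_k=\lambda_k|V_k^t|^2,\qquad \hat W_k=V_k^t\conj{V_i^t}\,(1+\eta_k+\conj{\eta_i}).
\end{equation}
They satisfy $\hat v_k+|r_k^t|^2\hat v_i-2\ip{r_k^t}{\hat W_k}=0$ for all $k$. Conversely, any pair satisfying these $n$ equations arises from exactly one $\eta$. Indeed, working outward from the root, $\hat W_k$ determines $\eta_k$, and the equation then forces the formula for $\hat v_k$.

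Now \eqref{eq:newton} says that $(\hat v,\hat W)$ satisfies \eqref{eq:pf}. By \eqref{eq:Phi}, the solutions of \eqref{eq:newton} correspond one-to-one to those of \eqref{eq:eval}. Both systems are square, which proves the first claim. Dividing \eqref{eq:lin} by $\hat v_i$ gives \eqref{eq:u}.
\end{proof}

Since $y^0=0$, we have $\ell^1=0$. Under (H), $v^1=v(0)$ is the upper bound $v^{\max}$ of \cite{DMS}. By \eqref{eq:square} and \eqref{eq:eval},
\begin{equation}\label{eq:res}
T_k(\ell^{t+1})-\ell_k^{t+1}=v_i^{t+1}|y_k^t-Y_k^{t+1}|^2 .
\end{equation}

Exact policy iteration would set $y^{t+1}=Y^{t+1}$, which neither method does. We call step $t$ \emph{improving with factor} $\kappa>0$ if $v^{t+1}>0$ and, on every line,
\[
|y_k^{t+1}-Y_k^{t+1}|^2\le(1-\kappa)\,|y_k^t-Y_k^{t+1}|^2 .
\]
If $r_k^{t+1}=\omega r_k^t$, then by \eqref{eq:u} this inequality is the same as $|\omega-1-u|^2\le(1-\kappa)|u|^2$. For an improving step, \eqref{eq:square} and \eqref{eq:res} give
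\begin{equation}\label{eq:gain}
T(y^{t+1},\ell^{t+1})\ge\ell^{t+1},\quad\text{with equality in row $k$ only if }y_k^{t+1}=y_k^t .
\end{equation}

\subsection{Polar method}

The polar update is $V_k^{t+1}=V_k^t(1+\re\eta_k)\exp(\jj\im\eta_k)$. When $v^{t+1}>0$, it gives
\begin{equation}\label{eq:polar}
|V_k^{t+1}|=\frac{1+\lambda_k}{2}\,|V_k^t|,\qquad
\omega=\Bigl(1+\frac{2\lambda_i}{1+\lambda_i}u_1\Bigr)\exp(\jj\lambda_iu_2).
\end{equation}

\begin{definition}\label{def:polar}
The polar method \emph{fails} at step $t$ if the Jacobian is singular, or if some line violates
\begin{equation}\label{eq:test}
-1<\re\eta_k\le\re\eta_i,\qquad|\im(\eta_k-\eta_i)|\le1,\qquad|V_k^{t+1}|\ge\tfrac12|V_i^{t+1}| .
\end{equation}
It \emph{succeeds} if it never fails and $V^t$ converges to a solution.
\end{definition}

The tests can stop a run, but they never alter an iterate.

\subsection{Rectangular method}

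The rectangular update is $V_k^{t+1}=V_k^t(1+\eta_k)$. When $v^{t+1}>0$, these numbers are nonzero, and $\omega=1+\lambda_iu/(1+\eta_i)$. Hence $\omega-1-u=u\,\conj{\eta_i}/(1+\eta_i)$. As $|1+\eta_i|^2=\lambda_i+|\eta_i|^2$, we get
\begin{equation}\label{eq:rect}
|\omega-1-u|^2=\bigl(1-v_i^{t+1}/|V_i^{t+1}|^2\bigr)|u|^2 .
\end{equation}
So every rectangular step with $v^{t+1}>0$ is improving.

\begin{definition}
The rectangular method \emph{fails} at step $t$ if the Jacobian is singular, if some $v_k^{t+1}<4^{-n}$, or if $t\ge1$ and some $v_k^{t+1}>v_k^t$. It \emph{succeeds} if it never fails and $V^t$ converges to a solution.
\end{definition}

\section{Theoretical results on convergence and iteration counts}\label{sec:main}

We begin with arbitrary $R/X$ ratios. A star marks quantities at the high-voltage solution.

\begin{theorem}[The Polar Method Decides Solvability]\label{thm:polar}
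Under (F), the following statements are equivalent:
\begin{enumerate}
\item[(i)] the equations \eqref{eq:pf} have a solution;
\item[(ii)] the polar method never fails;
\item[(iii)] the polar method succeeds.
\end{enumerate}
When they hold, $V^t$ converges to the high-voltage solution $V^\star$, and each $|V_k^t|$ is nonincreasing in $t$.
\end{theorem}

\begin{proof}
We first prove (i) $\Rightarrow$ (ii). Lemma~\ref{lem:mono} provides $V^\star$, and we use the monotonicity statements of that lemma freely. For $m\succeq k$, define the real-linear function $L_{km}(r)=\re(rz_m/z_k)$. It satisfies
\begin{equation}\label{eq:L}
L_{km}(1)\ge0,\qquad L_{km}(1-z_k\conj{y})=L_{km}(1)-\ip{y}{z_m}\quad(y\in\C).
\end{equation}
We show by induction on $t$ that $V^t$ is defined, has nonzero entries, and satisfies
\begin{enumerate}
\item[(I1)] $M(y^t)\ge0$, and $I-M(y^t)$ is an M-matrix;
\item[(I2)] $0=\ell^1\le\dots\le\ell^{t+1}\le\ell^\star$;
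\item[(I3)] $v_k^{t+1}/v_i^{t+1}\le|r_k^t|^2$ on every line;
\item[(I4)] $-2\ip{Y_k^{t+1}}{z_m}\le L_{km}(r_k^t)\le L_{km}(1)$ whenever $m\succeq k$.
\end{enumerate}
For $t=0$ we have $r^0_k=1$, $M(y^0)=0$ and $\ell^1=0$, and all four hold. Assume them for $t$.

\paragraph{The step is improving}
By (I2), $v^{t+1}\ge v^\star>0$. Multiplying (I3) along the path from the root gives $0<\lambda_k\le1$ at every bus. By (I3) and \eqref{eq:u}, $-1/2<u_1\le0$ on every line. Since $\ell_k^{t+1}\ge0$, equation \eqref{eq:res} gives
\begin{equation}\label{eq:lagbound}
|y_k^t-Y_k^{t+1}|\le|Y_k^{t+1}|\le|Y_k^\star| .
\end{equation}
Also $\re r_k^\star\ge1/2$, and $|r_k^\star|^2=v_k^\star/v_i^\star\le v_k^{t+1}/v_i^{t+1}\le|r_k^t|^2$. Therefore
\[
|r_k^t|\,|u|=|z_k|\,|y_k^t-Y_k^{t+1}|\le|1-r_k^\star|\le|r_k^\star|\le|r_k^t| .
\]
So $|u|\le1$, and Lemma~\ref{lem:polar} applies with $\lambda=\lambda_i$. By \eqref{eq:polar}, $V^{t+1}$ has nonzero entries. By part (a) of the lemma,
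\begin{equation}\label{eq:contract}
|y_k^{t+1}-Y_k^{t+1}|^2\le(1-\lambda_i/2)\,|y_k^t-Y_k^{t+1}|^2 .
\end{equation}

\paragraph{The signs are preserved}
Fix $m\succeq k$, and write $L=L_{km}$ and $H=\ip{Y_k^{t+1}}{z_m}\ge0$. By Lemma~\ref{lem:polar}(b), \eqref{eq:u} and \eqref{eq:L},
\[
L(r_k^{t+1})=aL(r_k^t)+b\,(L(1)-H),\qquad 0<b\le1,\quad -b/2\le a\le1-b .
\]
Now use (I4). If $a\ge0$, this number lies between $-(2a+b)H$ and $(a+b)L(1)$. If $a<0$, it lies between $(a+b)L(1)-bH$ and $bL(1)-(b+2a)H$. In both cases
\begin{equation}\label{eq:strip}
-2H\le L(r_k^{t+1})\le L(1).
\end{equation}
The upper bound says that $\ip{y_k^{t+1}}{z_m}\ge0$. Hence $M':=M(y^{t+1})\ge0$.

\paragraph{The next Jacobian is nonsingular}
We have
\[
(I-M')(\ell^\star-\ell^{t+1})=\bigl[\ell^\star-T(y^{t+1},\ell^\star)\bigr]+\bigl[T(y^{t+1},\ell^{t+1})-\ell^{t+1}\bigr].
\]
The first bracket is nonnegative by \eqref{eq:square}, and the second by \eqref{eq:gain}. If row $k$ of the sum vanishes, then $y_k^{t+1}=y_k^t$, so $M'$ and $M(y^t)$ agree in row $k$. Lemma~\ref{lem:M} now gives (I1) for $t+1$.

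The two brackets equal $(I-M')(\ell^\star-\ell^{t+2})$ and $(I-M')(\ell^{t+2}-\ell^{t+1})$. As $(I-M')^{-1}\ge0$, (I2) follows. By Lemma~\ref{lem:polar}(c) and \eqref{eq:u},
\[
|r_k^{t+1}|^2\ge v_k^{t+1}/v_i^{t+1}\ge v_k^{t+2}/v_i^{t+2},
\]
which is (I3). Finally, (I4) follows from \eqref{eq:strip} and $H\le\ip{Y_k^{t+2}}{z_m}$. This completes the induction.

We have shown that $\lambda_k>0$, $u_1\le0$, $|\lambda_iu_2|\le1$ and $|r_k^{t+1}|\ge|r_k^\star|\ge1/2$ at every step. These imply \eqref{eq:test}, so (ii) holds.

\paragraph{Proof of (ii) $\Rightarrow$ (iii)}
If \eqref{eq:test} always holds, then $-1<\re\eta_k\le0$. So each $|V_k^t|$ is nonincreasing, and it is at least $2^{-n}$. It follows that $\re\eta_k\to0$ and that $v^t$ has a positive limit. For large $t$ we then have $\lambda_i\in[1/2,1]$, $u_1\in[-1/2,0]$ and $|\lambda_iu_2|\le1$. By Lemma~\ref{lem:polar}(a), these steps are improving with factor $1/4$. Lemma~\ref{lem:limit} gives (iii).

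Clearly (iii) implies (i). The limit of $\ell^t$ satisfies \eqref{eq:fp} and is at most $\ell^\star$ by (I2). By the minimality of $\ell^\star$, the two are equal.
\end{proof}

Theorem~\ref{thm:polar} includes the point of voltage collapse, where the Jacobian at $V^\star$ is singular. The next result bounds the number of iterations in terms of the distance to that point.

\begin{theorem}[Network-Independent Iteration Count]\label{thm:rate}
There is an absolute constant $C$ with the following property. Assume (F), and suppose that the loads $s/(1-\mu)$ admit a solution for some $\mu\in(0,1)$. Let $0<\varepsilon\le1/4$. Then the polar iterates satisfy
\[
0\le\frac{|V_k^t|}{|V_k^\star|}-1\le\varepsilon,\qquad
\Bigl|\frac{V_k^t}{V_{\pi(k)}^t}-\frac{V_k^\star}{V_{\pi(k)}^\star}\Bigr|\le\varepsilon\qquad(k\in[n])
\]
for all $t\ge C\bigl(\log(2/\mu)+\log\log(1/\varepsilon)\bigr)$.
\end{theorem}

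\begin{proof}
\setcounter{paragraph}{0}
Let $\tilde\ell,\tilde S,\tilde v$ belong to a solution for the loads $s/(1-\mu)$. These loads satisfy (F), so $\tilde v\le1$. Put $\ell^+=(1-\mu)\tilde\ell$. By \eqref{eq:df}, $S(\ell^+)=(1-\mu)\tilde S$ and $v(\ell^+)=\mu+(1-\mu)\tilde v\ge\tilde v$. With Lemma~\ref{lem:mono}, this shows that $V^\star$ exists and that
\begin{equation}\label{eq:plus}
T(\ell^+)\le(1-\mu)\ell^+,\qquad\ell^\star\le\ell^+,\qquad v^\star\ge\mu .
\end{equation}

If $\ell_k^+=0$, then $Y_k^\star=0$, and $y_k^t=Y_k^{t+1}=0$ for all $t$ by \eqref{eq:lagbound}. Define $\|x\|=\max_k|x_k|(v_i^\star/\ell_k^+)^{1/2}$, with the maximum over the other lines. By \eqref{eq:v}, $|z_k|^2\ell_k^+\le v_i(\ell^+)\le v_i^\star$, so $|z_kx_k|\le\|x\|$ on those lines. Put
\[
e^t=\ell^\star-\ell^t,\qquad\gamma_t=\max_k|V_k^t|/|V_k^\star|-1,\qquad E_t=\max\{\gamma_t,\|y^t-Y^\star\|\}.
\]
It suffices to show that $E_t\le\varepsilon$.

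\paragraph{From currents to voltages}
Suppose that $e^{t+1}\le\vartheta\ell^+$ for some $\vartheta\ge0$. We claim that
\begin{equation}\label{eq:convert}
\|y^t-Y^{t+1}\|\le\sqrt\vartheta,\qquad\|Y^{t+1}-Y^\star\|\le\frac{2\vartheta}{\mu},\qquad
\gamma_{t+1}\le\frac{\min\{\gamma_t,\gamma_t^2\}}{2}+\frac{\vartheta}{\mu}.
\end{equation}
The first bound follows from \eqref{eq:res} and $T(\ell^{t+1})\le\ell^\star$. Next,
\[
v^{t+1}-v^\star\le\vartheta\,(v(0)-v(\ell^+))\le\vartheta\le(\vartheta/\mu)\,v^\star .
\]
Also $|S_k^\star-S_k(\ell^{t+1})|\le\vartheta|S_k(\ell^+)|$ and $|S_k(\ell^{t+1})|^2\le|S_k(\ell^+)|^2\le v_i^\star\ell_k^+$. The second bound now follows from
\[
v_i^\star(Y_k^\star-Y_k^{t+1})=S_k^\star-S_k(\ell^{t+1})+S_k(\ell^{t+1})\,(1-v_i^\star/v_i^{t+1}).
\]
For the third, let $x=|V_k^t|/|V_k^\star|\ge1$. By \eqref{eq:polar}, the next value of this ratio is
\[
\frac12\Bigl(x+\frac{v_k^{t+1}}{x\,v_k^\star}\Bigr)\le1+\frac{(x-1)^2}{2x}+\frac{\vartheta}{2\mu}.
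\]

\paragraph{Linear phase}
By Lemma~\ref{lem:decay} we may take $\vartheta=2\mu^{-2}q^{-(t+1)}$, where $q=1.001$. Since $\gamma_0\le\mu^{-1/2}$, \eqref{eq:convert} gives $E_t=O(\mu^{-3}q^{-t/2})$ with an absolute constant. So $E_t\le\mu^2/28$ after $O(\log(2/\mu))$ steps.

\paragraph{Quadratic phase}
Let $E=E_t\le\mu^2/28$. By \eqref{eq:square}, \eqref{eq:eval} and \eqref{eq:plus},
\begin{align*}
(I-M(y^t))\,e^{t+1}&=\ell^\star-T(y^t,\ell^\star)\le E^2\ell^+,\\
(I-M(y^t))(\ell^+-\ell^{t+1})&=\ell^+-T(y^t,\ell^+)\ge\mu\ell^+ .
\end{align*}
By (I1) we may therefore take $\vartheta=E^2/\mu$. Then \eqref{eq:convert} gives $\gamma_{t+1}\le2E^2/\mu^2$ and $\|Y^{t+1}-Y^\star\|\le2E^2/\mu^2\le E$. Hence $\|y^t-Y^{t+1}\|\le2E$.

On every line, $|u|\le4E$ because $|r_k^t|\ge1/2$, and $1-\lambda_i\le1-(1+E)^{-2}\le2E$. Lemma~\ref{lem:polar}(d) gives $\|y^{t+1}-Y^{t+1}\|\le12E^2$. Thus $E_{t+1}\le14E_t^2/\mu^2$. The quantity $14E_t/\mu^2$ starts at or below $1/2$, and each new value is at most the square of the previous one. A further $O(\log\log(1/\varepsilon))$ steps suffice.
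\end{proof}

The order of this bound is optimal. Take a single line with $z_1=1$, so that \eqref{eq:pf} is $V_1-|V_1|^2=s_1$, and let $s_1=(1-\mu)/4$. The iterates are real, and $x_t=2V_1^t-1$ obeys $x_{t+1}=(x_t+\mu/x_t)/2$. Hence
\[
\frac{x_t-\sqrt\mu}{x_t+\sqrt\mu}=\Bigl(\frac{1-\sqrt\mu}{1+\sqrt\mu}\Bigr)^{2^t}.
\]
For $\varepsilon\le\mu\le1/4$, accuracy $\varepsilon$ forces the left side to be at most $\sqrt\varepsilon$. This takes at least $\frac12\log_2(1/\mu)+\log_2\log(1/\varepsilon)-O(1)$ steps.

The same line shows that (F) cannot simply be dropped from Theorem~\ref{thm:polar}. Its equation is solvable when $\re s_1+(\im s_1)^2\le1/4$, and its Jacobian is singular when $\re V_1=1/2$. Take $\im s_1=3/2$ and $\re s_1=1-1/(2\cos\frac32)\approx-6.07$. A solution exists, but the first polar iterate is $(1-\re s_1)\exp(3\jj/2)$, whose real part is $1/2$. For homogeneous lines, rectangular coordinates remove this obstruction.

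\begin{theorem}[Homogeneous Lines with Arbitrary Injections]\label{thm:rect}
Under (H), the following statements are equivalent for every $s\in\C^n$:
\begin{enumerate}
\item[(i)] the equations \eqref{eq:pf} have a solution;
\item[(ii)] the rectangular method never fails;
\item[(iii)] the rectangular method succeeds.
\end{enumerate}
When they hold, the limit is the high-voltage solution $V^\star$.

Suppose moreover that $v(0)\le3/2$, and that some solution has an angle difference of at most $30^\circ$ across every line. Then the polar iteration, run without the tests \eqref{eq:test}, is also well defined and converges to $V^\star$.
\end{theorem}

\begin{proof}
\setcounter{paragraph}{0}
Write $z_k=|z_k|\zeta$, and let $\mathcal E(k)$ be the set of lines incident to bus $k$. By \eqref{eq:S}, $\im W_k(\ell)=-\im(z_k\conj{D_k})$ does not depend on $\ell$. Multiplying \eqref{eq:pf} by $\conj\zeta$ and taking real parts gives
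\[
\sum\nolimits_{m\in\mathcal E(k)}\bigl(\re W_m(\ell)-v_k(\ell)\bigr)/|z_m|=\ip{\zeta}{s_k}.
\]
For $\re r>0$, define a Z-matrix $K(r)$ by
\[
(K(r)x)_k=\sum_{m\in\mathcal E(k)}\frac{x_k-c_m}{|z_m|},\qquad
c_m=\frac{x_m+|r_m|^2x_{\pi(m)}}{2\re r_m},\qquad x_0=0 .
\]
Eliminating $\re W_m$ by \eqref{eq:Phi} and subtracting gives, for all $\ell,\ell'$,
\begin{equation}\label{eq:K}
\bigl(K(r)(v(\ell)-v(\ell'))\bigr)_k=\sum_{m\in\mathcal E(k)}\frac{\Phi_m(r,\ell')-\Phi_m(r,\ell)}{2|z_m|\re r_m}.
\end{equation}
If $K(r)$ is invertible, then $\Phi(r,\cdot)$ is injective. By Lemma~\ref{lem:step}, the Jacobian at the corresponding voltages is then nonsingular.

\paragraph{Monotonicity}
Let $\ell'$ belong to any solution, and put $v'=v(\ell')$. By \eqref{eq:square}, $\Phi(r,\ell')\ge0$ for all $r$. We show by induction that $\re r^t>0$ and that $K(r^t)$ is an M-matrix. This holds for $t=0$, where $2K(r^0)$ is the reduced Laplacian with weights $1/|z_m|$.

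Assume it for $t$. Since $\Phi(r^t,\ell^{t+1})=0$, \eqref{eq:K} gives $v^{t+1}\ge v'>0$. The step is therefore improving. By \eqref{eq:gain}, $\Phi_k(r^{t+1},\ell^{t+1})\le0$, strictly unless $r_k^{t+1}=r_k^t$.

The convex function $r_k\mapsto\Phi_k(r,\ell^{t+1})$ is nonnegative on the imaginary axis, because $v_i^{t+1}v_k^{t+1}\ge v_i'v_k'\ge(\im W_k)^2$. If $r_k^{t+1}\ne r_k^t$, it is negative on the segment $(r_k^t,r_k^{t+1}]$. That segment cannot meet the axis, so $\re r_k^{t+1}>0$.

By \eqref{eq:K}, $K(r^{t+1})(v^{t+1}-v')\ge0$. Row $k$ of this vector vanishes only if $r^{t+1}$ and $r^t$ agree on $\mathcal E(k)$. Lemma~\ref{lem:M} completes the induction. Applying \eqref{eq:K} to $r^{t+1}$, $\ell^{t+1}$ and $\ell^{t+2}$ also gives $v^{t+2}\le v^{t+1}$.

\paragraph{Convergence}
Consider any infinite run in which $v^t$ decreases to a positive limit. Then $\ell^t$ converges, so $y^t$ and $V^t$ are bounded by \eqref{eq:res}. By \eqref{eq:rect}, the steps are improving with a common factor, and Lemma~\ref{lem:limit} shows that $V^t$ converges to a solution. This proves (ii) $\Rightarrow$ (iii), and (iii) $\Rightarrow$ (i) is clear. Under (i), the run is of this kind and its limit dominates every $v'$, so the limit is $V^\star$.

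For (i) $\Rightarrow$ (ii), it remains to show that $v^\star\ge4^{-n}$. Choose $x>0$ with $K(r^t)x>0$. We show from the leaves upward that $x_k>c_k$. If a child $m$ of $k$ has $x_m>c_m$, then $c_m\ge\sqrt{x_mx_k}$ gives $x_m>x_k$, and hence $c_m>x_k$. So $(K(r^t)x)_k>0$ forces $x_k>c_k$. As $c_k\ge x_k/(2\re r_k^t)$, we get $\re r_k^t>1/2$. In the limit $|r_k^\star|\ge1/2$, as required.

\paragraph{Polar iteration}
The arguments above apply once the polar steps are shown to be improving with a common factor. We check this within the same induction. At $t=0$, $0<\lambda_k\le3/2$. For $t\ge1$, \eqref{eq:polar} gives $|V_k^t|^2\ge v_k^t\ge v_k^{t+1}$, so $0<\lambda_k\le1$. In particular, $|V_k^t|\le5/4$ for all $t$.

Fix a line, with $\im W_k\ge0$; the other sign is symmetric. Let $\phi$ be its current angle difference, let $\psi=\lambda_iu_2$ be the increment of $\phi$, and let $\chi=(\lambda_i+\lambda_k)/2$. By \eqref{eq:lin},
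\[
\psi=\chi\Bigl(\frac{\sigma}{\cos\phi}-\tan\phi\Bigr),\qquad\sigma:=\frac{\im W_k}{\chi|V_i^t||V_k^t|}.
\]
The angle hypothesis gives $\im W_k\le\frac12(v_i^{t+1}v_k^{t+1})^{1/2}$, so $0\le\sigma\le1/2$.

We claim that $\phi$ stays in $J=[-1/4,\pi/4]$ and that $|\psi|\le1$. At $t=0$, $\phi=0$ and $0\le\psi\le3/4$. On $J$ we have $\sigma/\cos\phi\in[0,0.71]$, $\tan\phi\in[-0.26,1]$ and $\phi-\tan\phi\in[-0.22,0.01]$. So $|\psi/\chi|\le1$ and $\phi+\psi/\chi\in J$. As $\chi\le1$ for $t\ge1$, the claim follows.

Now apply \eqref{eq:general}, in which $\lambda x=\chi\le3/2$, $c=(1+\lambda_k)/(1+\lambda_i)\ge2/5$ and $(1-\alpha)^2=1-4\lambda_i/(1+\lambda_i)^2$. It gives $|\omega-1-u|^2\le(1-\lambda_i/15)|u|^2$. Finally, $\lambda_i\ge\frac{16}{25}v_i'$, so the factor is uniform in $t$.
\end{proof}

\section{Conclusions}\label{sec:end}

On radial networks with forward flow, the polar Newton--Raphson method finds the high-voltage solution from a flat start whenever any solution exists, whatever the $R/X$ ratios. Its iteration count has a bound of optimal order that does not depend on the network. For homogeneous lines, the rectangular method has the same success guarantee as the three algorithms of \cite{DMS}. In both settings a failed run proves that the equations have no solution.

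The constant that our proof gives in Theorem~\ref{thm:rate} is large, and we have not bounded the step at which an unsolvable case fails. Reverse flow combined with unequal $R/X$ ratios is not covered. Neither are shunts, PV buses, unbalanced phases or meshed networks.

\appendices
\section{Supporting lemmas}

Under (F), the numbers $D_k$ and $z_m$ $(m\succeq k)$ have pairwise nonnegative inner products. They therefore lie in a common quadrant, which we call $\Q_k$. The first lemma adapts the monotone argument of \cite{DMS} to squared currents.

\begin{lemma}\label{lem:mono}
Assume (F), and let $\mathcal D=\{\ell\ge0:v(\ell)>0\}$.
\begin{enumerate}
\item[(a)] If $\ip{y_k}{z_m}\ge0$ whenever $m\succeq k$, then $M(y)\ge0$.
\item[(b)] On $\mathcal D$, the functions $v_k$ and $v_k/v_i$ are nonincreasing and at most $1$. The values of $S_k$ and $Y_k$, and their increments when $\ell$ increases, lie in $\Q_k$. Hence $|S_k|$, $|Y_k|$, $T$ and $M(Y(\cdot))$ are nonnegative and nondecreasing.
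\item[(c)] Suppose that $T(\ell)\le\ell$ for some $\ell\in\mathcal D$. Then there is a least such vector $\ell^\star$. It satisfies \eqref{eq:fp}, it gives the high-voltage solution, and $\re r_k^\star\ge1/2$ for all $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
The constant term and all coefficients in \eqref{eq:v} are nonnegative. This gives (a). It also gives the claims about $v_k$ and $v_k/v_i=1-(v_i-v_k)/v_i$. The rest of (b) follows from \eqref{eq:S}, since $1/v_i$ is nondecreasing.

For (c), the iterates of $T$ from $0$ increase and stay below every $\ell\in\mathcal D$ with $T(\ell)\le\ell$. Their limit $\ell^\star$ satisfies \eqref{eq:fp} and is the least such vector. As $v$ is nonincreasing, $\ell^\star$ gives the high-voltage solution. At $\ell^\star$,
\[
\partial T_k/\partial\ell_k=M(Y^\star)_{kk}\ge2\ip{Y_k^\star}{z_k}=2(1-\re r_k^\star).
\]
If $\re r_k^\star<1/2$, then this derivative exceeds $1$ and $\ell_k^\star>0$. Slightly lowering $\ell_k^\star$ would preserve $T(\ell)\le\ell$, contradicting minimality.
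\end{proof}

\begin{lemma}\label{lem:polar}
Let $\lambda>0$ and $u=u_1+\jj u_2$, with $u_1\ge-1/2$ and $|\lambda u_2|\le1$. Put
\[
\alpha=\frac{2\lambda}{1+\lambda},\quad c=1+\alpha u_1,\quad x=1+u_1,\quad\psi=\lambda u_2,\quad\omega=c\exp(\jj\psi).
\]
Then
\begin{equation}\label{eq:general}
|\omega-1-u|^2\le(1-\alpha)^2u_1^2+\bigl(1-c\lambda(\tfrac53-\lambda x)\bigr)u_2^2 .
\end{equation}
If also $\lambda\le1$ and $u_1\le0$, then
\begin{enumerate}
\item[(a)] $|\omega-1-u|^2\le(1-\lambda/2)|u|^2$;
\item[(b)] $\omega=a+b(1+u)$ for real $a,b$ with $0<b\le1$ and $-b/2\le a\le1-b$;
\item[(c)] $|\omega|^2\ge1+2u_1$;
\item[(d)] $|\omega-1-u|\le(1-\lambda+|u|)\,|u|$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $c>0$ and
\[
|\omega-1-u|^2=(c-x)^2+u_2^2-2c\bigl[u_2\sin\psi-x(1-\cos\psi)\bigr].
\]
As $|\psi|\le1$, we have $u_2\sin\psi\ge\frac56\lambda u_2^2$ and $1-\cos\psi\le\frac12\lambda^2u_2^2$. This proves \eqref{eq:general}.

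Now let $\lambda\le1$ and $u_1\le0$. Then $\lambda\le\alpha\le1$ and $1/2\le x\le c\le1+\lambda u_1\le1$. So $(1-\alpha)^2\le1-\lambda$ and $c(\frac53-\lambda x)\ge x(\frac53-x)\ge\frac12$, which proves (a).

For (b), let $\beta=\lambda\sin\psi/\psi\in(0,\lambda]$, with $\beta=\lambda$ if $\psi=0$. The identity holds with $a=c(\cos\psi-\beta x)$ and $b=c\beta$. Since $\cos\psi>1/2\ge\beta/2$, we have $a\ge-b/2$. Also
\[
a+b=c(\cos\psi-\beta u_1)\le(1+\lambda u_1)(1-\lambda u_1)\le1 .
\]
Part (c) follows from $c^2\ge x^2\ge1+2u_1$. For (d), write
\[
\omega-1-u=\bigl[(\alpha-1)u_1+\jj(\lambda-1)u_2\bigr]+\jj\alpha\lambda u_1u_2+c\bigl(\exp(\jj\psi)-1-\jj\psi\bigr).
\]
The three terms have moduli at most $(1-\lambda)|u|$, $|u|^2/2$ and $|u|^2/2$.
\end{proof}

\begin{lemma}\label{lem:M}
Let $A$ be an M-matrix and $A'$ a Z-matrix. Suppose that $x\ge0$ and $A'x\ge0$, and that $A$ and $A'$ agree in every row $k$ with $(A'x)_k=0$. Then $A'$ is an M-matrix.
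\end{lemma}

\begin{proof}
Choose $w>0$ with $Aw>0$. Then $A'(x+\delta w)>0$ for small $\delta>0$.
\end{proof}

\begin{lemma}\label{lem:limit}
Suppose that a run of either method is defined for all $t$, that $v^t\to v^\infty>0$, and that all sufficiently late steps are improving with a common factor $\kappa$. Then $V^t$ converges to a solution with squared magnitudes $v^\infty$.
\end{lemma}

\begin{proof}
Since $\ell\mapsto v(\ell)$ is an affine bijection, $\ell^t$ has a limit $\ell^\infty$, and $Y^t\to Y^\infty:=Y(\ell^\infty)$. Then
\[
|y_k^{t+1}-Y_k^\infty|\le\sqrt{1-\kappa}\,|y_k^t-Y_k^\infty|+o(1),
\]
so $y^t\to Y^\infty$. Passing to the limit in \eqref{eq:eval} gives \eqref{eq:fp}.
\end{proof}

\begin{lemma}\label{lem:decay}
Assume (F), and let $\ell^+\in\mathcal D$ and $\mu\in(0,1)$ satisfy \eqref{eq:plus}. Let $q=1.001$. For the polar method, $e^t=\ell^\star-\ell^t$ satisfies $e^t\le2\mu^{-2}q^{-t}\ell^+$ for all $t\ge1$.
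\end{lemma}

\begin{proof}
\setcounter{paragraph}{0}
Put $M^\star=M(Y^\star)$ and $w=2\mu^{-2}(\ell^+-\ell^\star)$. By \eqref{eq:square} and \eqref{eq:plus},
\begin{equation}\label{eq:w}
w\ge(I-M^\star)w=2\mu^{-2}\bigl(\ell^+-T(Y^\star,\ell^+)\bigr)\ge2\ell^+/\mu .
\end{equation}
We prove $e^t\le q^{-t}w$ by induction. Since $e^t\le\ell^+\le\mu w/2$, this holds whenever $q^{-t}\ge\mu/2$, and in particular for $t=1$. So assume that it holds up to some $t\ge1$, and that $\vartheta:=q^{-(t+1)}<\mu$. Define
\[
f=\min\{e^t,\vartheta w\},\qquad h=\vartheta w-f\ge0,\qquad\ell^\circ=\ell^\star-f .
\]
Then $\ell^t\le\ell^\circ\le\ell^\star$. It suffices to prove $T(y^t,\ell^\circ)\ge\ell^\circ$. Indeed, (I1) then gives $\ell^{t+1}\ge\ell^\circ$, so that $e^{t+1}\le f\le\vartheta w$.

By (I1) and \eqref{eq:gain},
\begin{equation}\label{eq:easy}
T(y^t,\ell^\circ)\ge T(y^t,\ell^t)\ge\ell^t\ge0 .
\end{equation}
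This settles the rows with $f_k=e_k^t$. Fix any other row $k$, so that $h_k=0$, and omit the subscript $k$ from $y$ and $Y$. Put
\[
v^\circ=v_i(\ell^\circ),\quad Y^\circ=Y_k(\ell^\circ),\quad A=|Y^\star-Y^\circ|,\quad
B=\Bigl(\frac{2\vartheta\ell_k^++(M^\star h)_k}{2v^\circ}\Bigr)^{1/2}.
\]
By \eqref{eq:square},
\[
T_k(y^t,\ell^\circ)-\ell_k^\circ=((I-M^\star)f)_k+v^\circ\bigl(A^2-|y^t-Y^\circ|^2\bigr).
\]
By \eqref{eq:w} and $h_k=0$, the first term is at least $2v^\circ B^2$. It remains to show that
\begin{equation}\label{eq:goal}
|y^t-Y^\circ|^2\le A^2+2B^2 .
\end{equation}
The induction hypothesis gives
\begin{equation}\label{eq:past}
0\le\ell^\circ-\ell^{t-N}\le(q^{N+1}-1)f+q^{N+1}h\qquad(0\le N<t).
\end{equation}
In addition, $\ell^\circ-\ell^t\le(q-1)f$, because $h$ vanishes wherever $f\ne e^t$.

\paragraph{Distance to the earlier targets}
Set $Y^\tau=0$ for $\tau\le0$. We claim that
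\begin{equation}\label{eq:targets}
|Y^\circ-Y^t|\le(q-1)A,\qquad|Y^\circ-Y^{t-N}|\le(q^{N+1}-1)A+q^{(N+1)/2}B\quad(N\ge1).
\end{equation}
Define the linear maps $\Delta x=v_i(\ell^\circ-x)-v^\circ$ and $\Lambda x=\sum_{m\succeq k}z_mx_m+Y^\circ\Delta x$. For $x\ge0$ we have $\Delta x\ge0$ and $\Lambda x\in\Q_k$, so $|\Lambda x|$ is nondecreasing there. Whenever $v_i(\ell^\circ-x)>0$,
\[
Y^\circ-Y_k(\ell^\circ-x)=\Lambda x/v_i(\ell^\circ-x).
\]
Taking $x=-f$ gives $|\Lambda f|=v_i^\star A$. Taking $x=\ell^\circ-\ell^t$ then gives the first bound.

For $1\le N<t$, use \eqref{eq:past} to write $\ell^\circ-\ell^{t-N}=x'+x''$, with $0\le x'\le(q^{N+1}-1)f$ and $0\le x''\le q^{N+1}h$. Put $\ell''=\ell^\circ-x''$. Since $v_i^{t-N}\ge v_i(\ell'')\ge v^\circ\ge v_i^\star$,
\[
|Y^\circ-Y^{t-N}|\le(q^{N+1}-1)A+|Y^\circ-Y_k(\ell'')| .
\]
Applying \eqref{eq:square} at $\ell^\circ$ and at $\ell''$, and adding, gives
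\[
(v^\circ+v_i(\ell''))\,|Y^\circ-Y_k(\ell'')|^2=\bigl([M(Y(\ell^\circ))-M(Y(\ell''))]x''\bigr)_k\le q^{N+1}(M^\star h)_k .
\]
Hence $|Y^\circ-Y_k(\ell'')|^2\le q^{N+1}B^2$. For $N\ge t$, we have $|Y^\circ|^2\le\ell_k^+/v^\circ\le B^2/\vartheta\le q^{N+1}B^2$. This proves \eqref{eq:targets}.

\paragraph{Contraction on average}
Suppose first that $\Delta h\ge v^\circ$. Since $(M^\star h)_k\ge|Y^\star|^2\Delta h$, we get $2B^2\ge|Y^\star|^2\ge|Y^\circ|^2$. By \eqref{eq:easy} and \eqref{eq:square}, $|Y^\circ|\ge|y^t-Y^\circ|$. So \eqref{eq:goal} holds.

Now suppose that $\Delta h<v^\circ$. As $\Delta f=v^\circ-v_i^\star<v^\circ$, \eqref{eq:past} gives $v_i^\tau\le2q^{t+1-\tau}v^\circ$ for $1\le\tau\le t$. Put $\lambda^{(\tau)}=v_i^\tau/|V_i^{\tau-1}|^2\in(0,1]$. By \eqref{eq:polar}, $|V_i^\tau|^2\le(|V_i^{\tau-1}|^2+v_i^\tau)/2$. Also $|V_i^0|^2=1\le q^{t+1}v^\circ$, because $v^\circ\ge\mu>\vartheta$. Induction on $\tau$ yields $|V_i^\tau|^2\le3q^{t+1-\tau}v^\circ$ for $0\le\tau\le t$.

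Since $|V_i^t|^2\ge v_i^t\ge v^\circ$, it follows for $1\le N\le t$ that
\[
\prod_{\tau=t-N+1}^t\frac{1+\lambda^{(\tau)}}2=\frac{|V_i^t|}{|V_i^{t-N}|}\ge(3q^{N+1})^{-1/2}\ge\Bigl(\frac9{16}\Bigr)^N .
\]
By the inequality of arithmetic and geometric means, these $N$ values of $\lambda^{(\tau)}$ have mean at least $1/8$. The same inequality then gives
\begin{equation}\label{eq:avg}
\prod_{\tau=t-N+1}^t\bigl(1-\lambda^{(\tau)}/2\bigr)^{1/2}\le(15/16)^{N/2}\le\rho^N,\qquad\rho:=31/32 .
\end{equation}

\paragraph{Summation}
By \eqref{eq:contract},
\[
|y^\tau-Y^\tau|\le(1-\lambda^{(\tau)}/2)^{1/2}\bigl(|y^{\tau-1}-Y^{\tau-1}|+|Y^\tau-Y^{\tau-1}|\bigr),
\]
and $y^0=Y^0=0$. With \eqref{eq:avg}, this gives $|y^t-Y^t|\le\sum_{\tau\le t}\rho^{t+1-\tau}|Y^\tau-Y^{\tau-1}|$.

Let $\xi$ be the bisector of $\Q_k$ of length $\sqrt2$, so that $|a|\le\ip\xi a\le\sqrt2|a|$ for $a\in\Q_k$. The increments $Y^\tau-Y^{\tau-1}$ and $Y^\circ-Y^t$ all lie in $\Q_k$. The weights $p_N=(1-\rho)\rho^{N-1}$, $N\ge1$, sum to $1$. Exchanging the order of summation gives
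\[
|y^t-Y^t|\le\rho\sum_{N\ge1}p_N\ip{\xi}{Y^t-Y^{t-N}}\le\sqrt2\,\rho\sum_{N\ge1}p_N|Y^\circ-Y^{t-N}| .
\]
Let $G=\sum_Np_Nq^{N+1}=q^2(1-\rho)/(1-\rho q)<1.04$. By \eqref{eq:targets} and the concavity of the square root,
\[
|y^t-Y^\circ|\le\bigl(\sqrt2\rho(G-1)+q-1\bigr)A+\rho\sqrt G\,\sqrt2B\le0.06\,A+0.99\,\sqrt2B .
\]
Since $0.06^2+0.99^2<1$, the Cauchy--Schwarz inequality gives \eqref{eq:goal}.
\end{proof}

\end{document}
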